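\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\zzz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\OO}{\mathcal{O}}

\title[The two-link magneto-elastic micro-swimmer]
{\bf A Short Proof of the Obstruction to Small-Time Local
Controllability of the Two-Link Magneto-Elastic Micro-Swimmer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giraldi, Lissy, Moreau and Pomet
(\href{http://arxiv.org/abs/1707.01298}{\texttt{arXiv:1707.01298}})
proved that a magneto-elastic swimmer whose two links have the same
length, the same anisotropic drag, and nonzero magnetizations
$M_1\neq\pm M_2$ is not small-time locally controllable at the straight
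configuration with zero field. This note proves their theorem by
differentiating one explicit function of the state, which turns out to
be monotone. The computation is done by hand from the balance of forces
and torques. It also shows that the obstruction persists under any bound
on the field smaller than $\kappa\,|1/M_1+1/M_2|$, where $\kappa$ is the
stiffness of the joint.
\end{abstract}

\maketitle

\section{Model of the two-link micro-swimmer}

We consider the planar swimmer of \cite{GO,GP}, with the conventions of
\cite[Section II]{GP}. Two rigid links with magnetizations $M_1\neq0$ and
$M_2\neq0$ are joined by a torsional spring of stiffness $\kappa>0$. As in
\cite{Add}, we assume throughout that both links have the same length
$\ell>0$, the same longitudinal drag constant $\xi>0$ and the same
transversal drag constant $\eta>0$.
\begin{itemize}
\item In the state $\zzz=(x,y,\theta,\alpha)$, the point $(x,y)$ is the
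middle of the second link, and the links have directions
$\theta_1=\theta+\alpha$ and $\theta_2=\theta$. We write
$\ee_i=(\cos\theta_i,\sin\theta_i)$ and
$\nn_i=(-\sin\theta_i,\cos\theta_i)$.
\item The joint is at $A=(x,y)-\frac\ell2\ee_2$. The links consist of the
points $A-\sigma\ee_1$ and $A+\sigma\ee_2$,
$0\leqslant\sigma\leqslant\ell$, whose velocities are
$\dot A-\sigma\dot\theta_1\nn_1$ and $\dot A+\sigma\dot\theta_2\nn_2$.
\item The control is the magnetic field
$\mathbf H=H_\parallel\ee_2+H_\bot\nn_2$. It exerts the torque
$M_i\,\mathbf H\cdot\nn_i$ on link $i$. The spring exerts the torques
$-\kappa\alpha$ on link 1 and $\kappa\alpha$ on link 2.
\item At a point of link $i$ with velocity $\mathbf w$, the drag per unit
length is
$-\xi(\mathbf w\cdot\ee_i)\ee_i-\eta(\mathbf w\cdot\nn_i)\nn_i$.
\end{itemize}

Inertia is neglected, so the total force vanishes, as does the torque
about $A$ on each link. After integration in $\sigma$, these conditions
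read
\begin{align}
\label{force}
\sum_{i=1,2}\Bigl(\xi\,(\dot A\cdot\ee_i)\,\ee_i
  +\eta\,(\dot A\cdot\nn_i)\,\nn_i\Bigr)
&=\frac{\eta\ell}{2}\bigl(\dot\theta_1\nn_1-\dot\theta_2\nn_2\bigr),\\
\label{torque1}
\eta\ell^2\Bigl(\frac\ell3\,\dot\theta_1-\frac12\,\dot A\cdot\nn_1\Bigr)
&=M_1\bigl(H_\bot\cos\alpha-H_\parallel\sin\alpha\bigr)-\kappa\alpha,\\
\label{torque2}
\eta\ell^2\Bigl(\frac\ell3\,\dot\theta_2+\frac12\,\dot A\cdot\nn_2\Bigr)
&=M_2H_\bot+\kappa\alpha .
\end{align}
This is \cite[eqn.~(1)]{GP}, with \eqref{torque1} obtained as the
difference of the two torque equations written there. The equations are
linear in $\dot\zzz$, with an invertible matrix. The control system of
\cite{GP,Add},
\begin{equation}
\label{system}
\dot\zzz=\mathbf F_0(\zzz)+H_\parallel\,\mathbf F_1(\zzz)
  +H_\bot\,\mathbf F_2(\zzz),
\end{equation}
is by definition the result of solving them for $\dot\zzz$.\footnote{The
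vector fields are those of \cite[Prop.~II.1]{GP}, to which \cite{Add}
refers. When comparing formulas, note two misprints in the arXiv text of
\cite{Add}: the rotation matrix in its equation (2) is transposed, and
the indices of the two control fields are exchanged in its equation (5).}
We shall only need to know that the $\mathbf F_i$ are smooth. We denote
by $\mathbf O$ the equilibrium $\zzz=0$, $\mathbf H=0$; every other
straight configuration is its image under a rigid motion.

\section{Notions of local controllability}

Here are Definitions 1 and 2 of \cite{Add}, written for the system at
hand.

\begin{mydef}[STLC($q$) and STLC]
\label{def}
Given $q\geqslant0$, we say that \eqref{system} is \emph{STLC($q$) at
$\mathbf O$} if each $\varepsilon>0$ admits a $\delta>0$ with the
following property: any state $\zzz_0$ with $|\zzz_0|<\delta$ can be
steered to any state $\zzz_1$ with $|\zzz_1|<\delta$ in time
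$\varepsilon$ by a measurable control such that
\begin{equation}
\label{bound}
\max\{|H_\bot(t)|,|H_\parallel(t)|\}\leqslant q+\varepsilon
\quad\text{for almost all }t\in[0,\varepsilon].
\end{equation}
\emph{Small-time local controllability (STLC)} means STLC($0$).
\end{mydef}

To disprove STLC($q$), it is therefore enough to find one $\varepsilon>0$
for which some states arbitrarily close to $0$ cannot be reached from $0$
in time $\varepsilon$ under the constraint \eqref{bound}.

\section{The obstruction and its proof}

Set
\[
\gamma=\kappa\,\frac{M_1+M_2}{M_1M_2}\,.
\]
The question comes from the following result of Giraldi and Pomet, which
we recall for context only.

\begin{prop}[{\cite[Thm.~III.4]{GP}}]
If $\eta>\xi$ and $M_1\neq M_2$, then \eqref{system} is
STLC($2|\gamma|$) at $\mathbf O$.
\end{prop}

This gives STLC when $M_1+M_2=0$. Giraldi, Lissy, Moreau and Pomet showed
that STLC fails when $M_1+M_2\neq0$. Their result \cite[Thm.~5]{Add} is
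the case $q=0$ of the next statement.

\begin{thm}
\label{main}
Let the two links have the same constants $\ell,\xi,\eta$, and suppose
that $\xi\neq\eta$, $M_1\neq M_2$ and $M_1+M_2\neq0$. If
$0\leqslant q<|\gamma|$, then \eqref{system} is not STLC($q$) at
$\mathbf O$. In particular, it is not STLC at $\mathbf O$.
\end{thm}

\begin{proof}
Let $K\geqslant1$ bound the right-hand side of \eqref{system} for
$|\zzz|\leqslant1$ and $|H_\bot|,|H_\parallel|\leqslant q+1$. Take
$0<\varepsilon<1/K$, and consider any solution on $[0,\varepsilon]$ that
starts at $0$ and satisfies \eqref{bound}. It has no time to leave the
unit ball, so
\begin{equation}
\label{apriori}
|\dot\zzz|\leqslant K,\qquad |\zzz|\leqslant K\varepsilon .
\end{equation}
Relations involving derivatives hold for almost all $t$, and the constants
implied by $\OO(\cdot)$ depend only on $q$ and on the parameters of the
swimmer.

Let $\varphi=\theta+\alpha/2$ be the mean direction of the links. Let $X$
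be the abscissa of the centroid $G=A+\frac\ell4(\ee_2-\ee_1)$ of the
swimmer. By assumption, the constants
\[
\lambda=\frac{\ell\,(\xi-\eta)}{4\xi},\qquad
\mu=8\,\frac{M_1-M_2}{M_1+M_2},\qquad
a=\frac{24\kappa}{\eta\ell^3}
\]
satisfy $\lambda\neq0$, $\mu\neq0$ and $a>0$. We use two consequences of
the balance laws, which are derived just after this proof.

\begin{lem}
\label{lem}
Along such a solution,
\begin{align}
\label{Xdot}
\dot X&=\lambda\,\alpha\,\dot\varphi\cos\varphi+\OO(\varepsilon\alpha^2),\\
\label{angles}
\mu\,\dot\varphi-\dot\alpha
&=a\,\bigl(1+H_\parallel/\gamma\bigr)\,\alpha+\OO(\alpha^2).
\end{align}
\end{lem}

Consider the function of the state
\begin{equation}
\label{V}
V=\frac\mu\lambda\,X-\frac12\,\alpha^2\cos\varphi .
\end{equation}
By \eqref{apriori}, $\dot\varphi$ is bounded, while $\alpha$,
$\sin\varphi$ and $1-\cos\varphi$ are $\OO(\varepsilon)$. Applying
\eqref{Xdot} and then \eqref{angles}, we obtain
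\begin{equation}
\label{Vdot}
\dot V=(\mu\dot\varphi-\dot\alpha)\,\alpha\cos\varphi
   +\OO(\varepsilon\alpha^2)
=a\,\alpha^2\Bigl(1+\frac{H_\parallel}{\gamma}+\OO(\varepsilon)\Bigr).
\end{equation}
Since $|H_\parallel|\leqslant q+\varepsilon$ and $q<|\gamma|$, we can fix
$\varepsilon$ so small that the last factor is positive for all the
solutions considered. Then $V$ is nondecreasing along each of them. But
$V(x,0,0,0)-V(0)=\mu x/\lambda$, so none of them reaches a state
$(x,0,0,0)$ with $\mu x/\lambda<0$. Such states exist arbitrarily close
to $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem}]
We work in the frame $\ee=(\cos\varphi,\sin\varphi)$,
$\nn=(-\sin\varphi,\cos\varphi)$. Put $c=\cos\frac\alpha2$ and
$s=\sin\frac\alpha2$. With the upper sign for $i=1$ and the lower sign
for $i=2$,
\[
\theta_i=\varphi\pm\frac\alpha2,\qquad
\ee_i=c\,\ee\pm s\,\nn,\qquad
\nn_i=c\,\nn\mp s\,\ee .
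\]
Write $\dot A=u\,\ee+v\,\nn$. The cross terms of the two links cancel in
\eqref{force}, whose components along $\ee$ and $\nn$ become
\[
(\xi c^2+\eta s^2)\,u=-\frac{\eta\ell}2\,s\,\dot\varphi,\qquad
(\xi s^2+\eta c^2)\,v=\frac{\eta\ell}4\,c\,\dot\alpha .
\]
Since $c=1+\OO(\alpha^2)$, $s=\alpha/2+\OO(\alpha^3)$, and
$\dot\varphi,\dot\alpha$ are bounded, it follows that
\begin{equation}
\label{uv}
u=-\frac{\eta\ell}{4\xi}\,\alpha\,\dot\varphi+\OO(\alpha^3),\qquad
v=\frac\ell4\,\dot\alpha+\OO(\alpha^2).
\end{equation}

The centroid is $G=A-\frac\ell2s\,\nn$, and
$\dot\nn=-\dot\varphi\,\ee$. Hence, by \eqref{uv},
\[
\dot G=\Bigl(u+\frac\ell2s\,\dot\varphi\Bigr)\ee
      +\Bigl(v-\frac\ell4c\,\dot\alpha\Bigr)\nn
=\bigl(\lambda\,\alpha\,\dot\varphi+\OO(\alpha^3)\bigr)\,\ee
      +\OO(\alpha^2)\,\nn .
\]
The abscissas of $\ee$ and $\nn$ are $\cos\varphi$ and $-\sin\varphi$.
As $\alpha$ and $\sin\varphi$ are $\OO(\varepsilon)$, this proves
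\eqref{Xdot}.

Again by \eqref{uv},
$\dot A\cdot\nn_i=cv\mp su=\frac\ell4\dot\alpha+\OO(\alpha^2)$. The torque
equations \eqref{torque1} and \eqref{torque2} therefore give
\begin{align*}
\frac{\eta\ell^3}{24}\,(8\dot\varphi+\dot\alpha)
&=M_1H_\bot-M_1H_\parallel\,\alpha-\kappa\alpha+\OO(\alpha^2),\\
\frac{\eta\ell^3}{24}\,(8\dot\varphi-\dot\alpha)
&=M_2H_\bot+\kappa\alpha+\OO(\alpha^2).
\end{align*}
Subtracting $M_2$ times the first line from $M_1$ times the second
eliminates $H_\bot$:
\[
\frac{\eta\ell^3}{24}\,(M_1+M_2)\,(\mu\dot\varphi-\dot\alpha)
=\bigl(\kappa(M_1+M_2)+M_1M_2H_\parallel\bigr)\,\alpha+\OO(\alpha^2).
\]
Dividing by $\eta\ell^3(M_1+M_2)/24$ yields \eqref{angles}.
\end{proof}

\section{Conclusion}

The theorem of \cite{Add} follows from the sign of the single derivative
\eqref{Vdot}. We know of two earlier proofs.

The closest is the original one, from which we take two ideas: to
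eliminate $H_\bot$ between the two angles, and to correct the abscissa by
quadratic terms. Indeed, $\mu\varphi-\alpha$ is proportional to the
coordinate $z_3$ of \cite{Add}, and $\lambda V/\mu$ plays the role of the
function $\zeta$ used there. The leading coefficients agree: in the
variable $z_4=\alpha/b_4$ of that paper, where
$b_4=12(M_1-M_2)/(\eta\ell^3)$, ours is
\[
\frac{\lambda\,a\,b_4^2}{\mu}
=\frac{108\,\kappa}{\ell^8\eta^3\xi}\,(M_2^2-M_1^2)(\eta-\xi),
\]
which is its constant $c_0$. However, the expression of $\dot\zeta$ in
\cite{Add} contains terms in $z_3z_4$ and $z_3^2$ of unknown sign. These
are handled by reducing to loop trajectories, proving two integral
inequalities, and showing that small loops are constant. Here every error
term in $\dot V$ carries the factor $\alpha^2$, so all three steps
disappear. This comes from leaving $\cos\varphi$ unexpanded and from
following the centroid, which has zero velocity whenever the swimmer is
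straight. (The centroid appears in \cite[Prop.~III.1]{GP} as a first
integral when $\xi=\eta$.) The usual symmetric frame of a two-link body
also makes it unnecessary to compute or expand the vector fields
$\mathbf F_i$.

The second proof, by the same authors, applies a general necessary
condition for systems with two controls \cite[Thm.~3.2]{GLMP}. That
condition is established with the Chen--Fliess series, and its application
requires the Lie brackets of the $\mathbf F_i$. It covers many systems
that our argument does not. It extends Sussmann's obstruction
\cite[Prop.~6.3]{Sus}; see \cite{BM,Ghe,Mar} for further developments.
The standard example of this obstruction is $\dot x_1=u$,
$\dot x_2=x_1^2$, where one simply observes that $x_2$ cannot decrease.
The function \eqref{V} makes the same classical observation available for
the swimmer.

Finally, we have not found the case $0<q<|\gamma|$ of Theorem~\ref{main}
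stated elsewhere. In the other direction, for $\eta>\xi$ and
$M_1\neq M_2$, Moreau \cite{Mor} obtained STLC at the straight
configuration around a constant longitudinal field of intensity
$|\gamma|$; see also Section 4.1.3 in the first arXiv version of
\cite{GLMP}. His result implies STLC($|\gamma|$) at $\mathbf O$, so the
range of $q$ in Theorem~\ref{main} cannot be enlarged for these
parameters.

\end{document}
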